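# On Minimizing Sequence Dependent Cumulative Costs: A Quasi-Polynomial Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sequence Dependent Cumulative Cost Problem (SDCCP), introduced by Yunes as an application of the sum constraint, asks for the best ordering of $n$ tasks when each task must occupy a given window of positions. With nonnegative data, its minimization form amounts to total weighted completion time with position windows. We give a deterministic quasi-polynomial time approximation scheme for this form, valid for arbitrary windows and nonnegative rational data of any magnitude. It rests on a separator theorem: every schedule can be rearranged, with little increase in any of its cumulative sums, so that some balanced interval of positions holds a set of tasks with a very short description. The same algorithm approximates the expected cost of running failure-prone tests one at a time within position windows. It does so in quasi-polynomial time when the probability that all tests succeed is at least inverse quasi-polynomial. We also show that, unless P = NP, one hole per window rules out every polynomial approximation factor, and the maximization form has no polynomial time approximation scheme.

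## 1 Introduction

The *Sequence Dependent Cumulative Cost Problem* (SDCCP) charges each task for the total value of the tasks that precede it, and confines each task to a window of positions. Yunes [13] isolated it as a part of the problem of scheduling tests for new pharmaceutical and agrochemical products. He modeled it with the sum constraint, derived the convex hull relaxation of that constraint, and solved instances with up to ten tasks. This leaves open how closely the optimum can be approached without exponential search.

We make two contributions. The main one is a $(1+\varepsilon)$-approximation for the minimization form with nonnegative rational data, in time $2^{\mathrm{poly}(\log n,\,1/\varepsilon)}$ times a polynomial in the input length. Neither the arrangement of the windows nor the range of the numbers is restricted. The underlying theorem approximates all the cumulative sums of a schedule at once. It therefore also covers the nonlinear expected cost of sequential testing, provided the overall success probability is not too small. The second contribution is a pair of hardness results, which show that both the interval shape of the domains and the direction of optimization are needed. We do not obtain a polynomial time scheme.

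Section 2 defines the problem and reviews earlier work. Section 3 states the separator theorem and derives the algorithm from it. Section 4 proves that theorem, Sect. 5 gives the hardness results, and Sect. 6 concludes.

## 2 The SDCCP and Its Applications

**Definition 1.** *Each task $i\in\{1,\dots,n\}$ has a value $p_i\ge0$, a cost $c_i\ge 0$ and a window $[L_i,U_i]$. A* schedule *$q$ assigns the tasks to distinct positions $q_i\in\{1,\dots,n\}$ with $L_i\le q_i\le U_i$. The SDCCP is to minimize*

$$F(q)=\sum_{i=1}^n c_iv_i,\qquad\text{where } v_i=\sum_{j:\,q_j<q_i}p_j .$$

We assume that $n\ge2$ and that a schedule exists, which can be checked by bipartite matching. Logarithms written $\log$ are in base 2 unless a base is shown.

### 2.1 Weighted Completion Time

If values are processing times, the total weighted completion time is $F(q)+\sum_i c_ip_i$. An approximation ratio for $F$ thus holds for that objective as well.

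Without windows, Smith's rule is optimal [12]. Position constraints have been studied in the form of maintenance operations [5], positional deadlines [4] and jobs at fixed positions [8]. The closest published result known to us is due to Călinescu, Jaehn, Li and Wang [3]. They give a fully polynomial approximation scheme for the case in which a single job has a fixed position and all others are free. We know of no earlier approximation scheme that allows many constrained tasks.

### 2.2 The Expected Cost of Testing

In the application behind the SDCCP [9,11], test $i$ has a price $g_i\ge0$ and succeeds independently with probability $\rho_i\in(0,1]$. Testing stops at the first failure. When tests run one at a time, the expected cost is

$$E(q)=\sum_{i=1}^n g_i\prod_{j:\,q_j<q_i}\rho_j .$$

Yunes passes to logarithms, and his experiments *maximize* $F$ with $p_i=-\ln\rho_i$. Reversing the positions turns $F$ into a constant minus $F$, so the two directions are equivalent for exact optimization. They differ for approximation, as Sect. 5 shows. We therefore treat $E$ directly.

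## 3 The Approximation Scheme

The *profiles* of a schedule are its cumulative sums

$$P_q(t)=\sum_{i:\,q_i\le t}p_i,\qquad C_q(t)=\sum_{i:\,q_i\ge t}c_i .$$

We say that $q'$ *$\gamma$-dominates* $q$ if $P_{q'}(t)\le\gamma P_q(t)$ and $C_{q'}(t)\le\gamma C_q(t)$ for all $t$.

An objective $\Phi$, defined on sequences of tasks, is *decomposable* if $\Phi(\beta)\le\Phi(\beta')$ implies $\Phi(\alpha\beta\omega)\le\Phi(\alpha\beta'\omega)$ whenever $\beta$ and $\beta'$ order the same set. This is the series decomposition property of Monma and Sidney [10]. Both $F$ and $E$ have it, because the second difference is a nonnegative multiple of the first.

Sort the tasks in nondecreasing order of $L_i$, $U_i$, $p_i$ and $c_i$, breaking ties in any fixed way. We call the results the four *lists*.

**Theorem 1.** *Let $\Phi$ be decomposable and let $0<\varepsilon\le1$. Given the windows and the four lists, a deterministic algorithm with $2^{\mathrm{poly}(\log n,\,1/\varepsilon)}$ steps and comparisons of $\Phi$-values finds a schedule $\hat q$ with the following property. Every schedule $q$ is $(1+\varepsilon)$-dominated by a schedule $q'$ with $\Phi(\hat q)\le\Phi(q')$.*

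To prove this, we need a notion of short description.

**Definition 2.** *A* prefix *is an initial segment of one of the lists. A set of tasks is* $s$-simple *if it is a Boolean combination of at most $s$ prefixes. A* box *is the set of tasks whose ranks in the four lists lie in four given intervals.*

Any $s$ prefixes divide the tasks into at most $(s+1)^4$ boxes. Hence there are at most $(4n)^s2^{(s+1)^4}$ sets that are $s$-simple, and they are easy to enumerate.

**Theorem 2 (Separator Theorem).** *There is an absolute constant $\kappa$ such that the following holds for $0<\delta\le1/4$ and $s=\lceil(\delta^{-1}\log n)^\kappa\rceil$. Every schedule is $(1+6\delta)$-dominated by a schedule in which some interval $I$ of positions, with $n/3\le|I|\le3n/4$, is occupied by an $s$-simple set.*

*Proof of Theorem 1.* Let $h=\lceil\log_{4/3}n\rceil$ and $\delta=\varepsilon/(12h)$, and take $s$ from Theorem 2.

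A *subproblem* $(T,J)$ consists of a set of positions and an equally large set of tasks. After renumbering $T$, the windows are again intervals, and the lists restricted to $J$ remain sorted. So Theorem 2 applies to each subproblem with at least two tasks that has a schedule.

A *split* of $(T,J)$ is a pair $(I,A)$ in which $I$ consists of consecutive elements of $T$, $|T|/3\le|I|\le3|T|/4$, and $A$ is an $s$-simple subset of $J$ with $|A|=|I|$. Define a family of schedules by

$$\mathcal F(T,J)=\bigcup_{\text{splits }(I,A)}\mathcal F(I,A)\times\mathcal F(T\setminus I,\,J\setminus A).$$

When $|T|=1$, the family contains the only assignment if it respects the window, and is empty otherwise.

Both parts of a split have size at most $3|T|/4$. The profiles of a schedule are the sums of the profiles of its two parts. By Theorem 2 and induction, every schedule of the whole instance is therefore dominated by a member of its family, with factor $(1+6\delta)^h\le e^{\varepsilon/2}\le1+\varepsilon$.

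It remains to minimize $\Phi$ over this family. The *hull* of $T$ is the smallest interval of positions containing it. We solve $(T,J)$ at a time when all positions of the hull outside $T$ are already filled, and we minimize $\Phi$ of the sequence on the hull. For each split, first solve $(I,A)$ and fill $I$ with the answer. Then solve $(T\setminus I,J\setminus A)$. Both calls meet the condition on the hull. Return the best result over all splits for which both families are nonempty.

Consider any member $(x,y)$ of the product for a split, and let $(x^*,y^*)$ be the computed pair. Both hulls are contiguous, so decomposability gives

$$\Phi(x^*,y^*)\le\Phi(x^*,y)\le\Phi(x,y).$$

Thus the minimum is found exactly. The recursion has depth at most $h$ and branching at most $2n^2(4n)^s2^{(s+1)^4}$, which gives the running time. □

For the applications, let $R(1)\ge\dots\ge R(n)\ge R(n+1)=0$. Since $\sum_ip_iR(q_i)=\sum_tP_q(t)(R(t)-R(t+1))$, we have

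$$\sum_ip_iR(q'_i)\le\gamma\sum_ip_iR(q_i)\quad\text{whenever } q' \text{ $\gamma$-dominates } q. \tag{1}$$

**Corollary 1.** *For nonnegative rational data and arbitrary windows, a schedule with $F$ at most $1+\varepsilon$ times the minimum can be found in time $2^{\mathrm{poly}(\log n,\,1/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* We have $F(q)=\sum_ip_iC_q(q_i+1)$. If $q'$ $\gamma$-dominates $q$, then (1) gives

$$F(q')\le\gamma\sum_ip_iC_q(q'_i+1)\le\gamma^2F(q).$$

Apply Theorem 1 with $\varepsilon/3$ and an optimal $q$. □

In particular, this problem is not APX-hard unless all of NP can be solved in quasi-polynomial time.

**Corollary 2.** *For rational prices and probabilities and arbitrary windows, let $\Theta=-\ln\prod_i\rho_i$. A schedule with $E$ at most $1+\varepsilon$ times the minimum can be found in time $2^{\mathrm{poly}(\log n,\,\Theta,\,1/\varepsilon)}$ times a polynomial in the input length.*

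*Proof.* Take $p_i=g_i$ and $c_i=-\ln\rho_i$. The algorithm needs only the order of these numbers. We have $E(q)=\sum_ip_iR_q(q_i)$ with $R_q(t)=e^{C_q(t)-\Theta}$. If $q'$ $(1+\varepsilon')$-dominates $q$, then $R_{q'}\le e^{\varepsilon'\Theta}R_q$. By (1),

$$E(q')\le(1+\varepsilon')e^{\varepsilon'\Theta}E(q)\le e^{\varepsilon'(1+\Theta)}E(q).$$

Apply Theorem 1 with $\varepsilon'=\varepsilon/\lceil2+2\Theta\rceil$. □

## 4 The Proof of the Separator Theorem

The proof has three stages. We first widen the position of each task into a range, moving a few additional tasks across each boundary as a reserve. Earliest-deadline scheduling within these ranges then produces the interval $I$. Finally, we use the reserves to exchange tasks until the contents of $I$ are simple.

Two ingredients have precedents. Decomposing a schedule by a deadline threshold and an interval of release dates goes back at least to Baptiste [2]. Replacing a set by one with the same coarse counts is a technique from approximation schemes for unsplittable flow [1], and Höhn, Mestre and Wiese [7] repair the resulting error with a few extra items. Here every position is occupied, so extra items cannot simply be added. The reserves overcome this.

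Round every positive value and cost up to an integer power of $1+\delta$. The lists stay sorted, and the rounding loses a factor $1+\delta$ in the final domination. From now on $p_i$ and $c_i$ are the rounded numbers. Fix a schedule $q$, and write $P$ and $C$ for its profiles.

A box is *dyadic* if each of its four rank intervals has the form $(k2^r,(k+1)2^r]$ with $0\le r\le\lceil\log n\rceil$. We use the parameters

$$\Delta=(\lceil\log n\rceil+1)^4,\qquad K=\lceil\log_{1+\delta}(n/\delta)\rceil,\qquad s_0=3K+6,$$

$$\eta=\frac{\delta}{(K+1)\Delta},\qquad m=\left\lceil\frac{(K+2)s_0}{\eta}\right\rceil .$$

Each task lies in at most $\Delta$ dyadic boxes. Each box is a disjoint union of at most $16\Delta$ dyadic boxes.

### 4.1 Two Partial Orders

Task $i$ is *$p$-light at $t$* if $p_i\le\delta P(t)/n$, and *$c$-light at $t$* if $c_i\le\delta C(t)/n$. The first property persists as $t$ increases, and the second as $t$ decreases. With $t$ ranging over the positions, let

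$$\lambda_i=\min\{t\ge L_i: p_i\le P(t)\},\qquad \phi_i=\min\{t\ge L_i: i\text{ is $p$-light at }t\},$$

$$\mu_i=\max\{t\le U_i: c_i\le C(t)\},\qquad \psi_i=\max\{t\le U_i: i\text{ is $c$-light at }t\},$$

where $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. Then $L_i\le\lambda_i\le q_i\le\mu_i\le U_i$, $\lambda_i\le\phi_i$ and $\psi_i\le\mu_i$.

For fixed $t$, each of the sets $\{\lambda_i\le t\}$, $\{\phi_i\le t\}$, $\{\mu_i\ge t\}$ and $\{\psi_i\ge t\}$ is 2-simple. A task with $\lambda_i\le t<\phi_i$ has $\delta P(t)/n<p_i\le P(t)$. Hence

$$\text{the tasks with }\lambda_i\le t<\phi_i\text{ have at most }K\text{ distinct values.} \tag{2}$$

The definitions are symmetric under reversing the positions and exchanging $(p,L,\lambda,\phi)$ with $(c,U,\mu,\psi)$. We call the reversed version of a statement its *mirror image*.

Let $<_L$ sort the tasks by $\lambda_i$, with ties broken by the $L$-list. Define

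$$i\preceq_Lj\iff i\le_Lj\ \text{ and }\ (p_i=p_j\ \text{ or }\ i\text{ is $p$-light at }\lambda_j).$$

Let $\preceq_U$ be the mirror image, in which tasks are sorted by decreasing $\mu_i$ with ties broken by the reversed $U$-list. Informally, the smaller task is easier to place early in $\preceq_L$ and easier to place late in $\preceq_U$. "Predecessor" will always mean strict predecessor.

**Lemma 1.** *Each of $\preceq_L$ and $\preceq_U$ is a partial order with the following properties.*

*(a) The tasks can be partitioned into at most $K+1$ chains.*

*(b) Every down-set is $s_0$-simple.*

*(c) For a set $Q$ and an integer $k\ge0$, let $Q[k]$ consist of the tasks of $Q$ with fewer than $k$ predecessors in $Q$. Then $|Q[k]|\le(K+1)k$, and $Q[k]$ is the intersection of $Q$ with a down-set. Every other task of $Q$ has at least $k$ predecessors in $Q[k]$.*

*Proof.* By symmetry, consider $\preceq_L$. It is transitive because lightness depends only on the value and persists as $t$ increases. It is antisymmetric because it is contained in $\le_L$. On tasks of equal value it agrees with the $L$-list.

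(a) Let $j$ be the $<_L$-last task of an antichain. The other tasks have distinct values and satisfy $\lambda_i\le\lambda_j<\phi_i$. By (2) there are at most $K$ of them. Dilworth's theorem gives the chains.

(b) Let $j$ be the $<_L$-last task of a nonempty down-set $D$, and let $t=\lambda_j$. The set $S=\{i:i\le_Lj\}$ contains $D$. It is determined by $\{\lambda_i\le t-1\}$, $\{\lambda_i\le t\}$ and one prefix of the $L$-list, so it is 5-simple. All tasks of $S$ that are $p$-light at $t$ belong to $D$, and one prefix identifies them. The other tasks of $D$ have at most $K$ values, by (2). For each such value, two prefixes of the $p$-list and one of the $L$-list identify the tasks of $D$ that have it.

(c) Each chain contributes at most $k$ tasks to $Q[k]$, and $Q[k]$ is closed downward within $Q$. If a task has at least $k$ predecessors in $Q$, the first $k$ of them in $<_L$ belong to $Q[k]$. □

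We say that $i$ *may replace* $j$ at position $t$ if

- $\lambda_i\le t\le\mu_i$;
- $p_i=p_j$, or $i$ is $p$-light at $t$;
- $c_i=c_j$, or $i$ is $c$-light at $t$.

For fixed $t$ this relation is transitive.

For $1\le a\le b<n$, a task *spans* $(a,b)$ if $\lambda_i\le a$ and $\mu_i>b$. Two such tasks are *alike for $(a,b)$* if they have equal values or are both $p$-light at $a$, and they have equal costs or are both $c$-light at $b+1$. By (2) and its mirror image, this equivalence relation has at most $(K+1)^2$ classes. A common collection of $O(K)$ prefixes determines all of them.

**Lemma 2.** *Let $i$ and $j$ be alike for $(a,b)$, and let $\lambda_j\le t\le\mu_j$. Then $i$ may replace $j$ at $t$ in each of these cases:*

*(i) $a<t\le b$;*

*(ii) $t\le a$, and either $i\preceq_Lj$, or $p_i=p_j$ and $\lambda_i\le t$;*

*(iii) $t>b$, and either $i\preceq_Uj$, or $c_i=c_j$ and $\mu_i\ge t$.*

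*Proof.* Being alike gives $\lambda_i\le t$ and the condition on values whenever $t\ge a$. It gives $t\le\mu_i$ and the condition on costs whenever $t\le b+1$. This proves (i). In (ii), the two remaining conditions follow from either hypothesis, since $\lambda_j\le t$. Case (iii) is the mirror image. □

### 4.2 The Exchange Lemma

In the next lemma, $A$ and $Y$ should be thought of as lying on opposite sides of a boundary. The reserve $B$ lies on the same side as $A$, in positions that any task of $X$ can take.

**Lemma 3.** *Let $\{\preceq_1,\preceq_2\}=\{\preceq_L,\preceq_U\}$, and let a box $X$ be partitioned into $A$, $B$ and $Y$. Suppose that every task of $Y$ has at least $\lfloor\eta|A|\rfloor$ $\preceq_2$-predecessors in $B$. Then there is a permutation $f$ of $X$ such that $f(j)\preceq_1j$ for $j\in A$, $f(j)\preceq_2j$ for $j\in Y$, and $f(Y)$ is $O(m^4)$-simple.*

*Proof.* Let $g=\lfloor|A|/m\rfloor$ and $z=s_0g$. The integer $(K+2)z$ is at most $\eta|A|$, so

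$$(K+2)z\le\lfloor\eta|A|\rfloor. \tag{3}$$

*A simple substitute for $A$.* In each list, mark every $(g+1)$-th task of $A$, and break the list just before and just after each mark. This gives at most $2m$ pieces per list. Each piece is a single task or contains at most $g$ tasks of $A$. The pieces divide $X$ into at most $(2m)^4$ cells. Form $A_0$ by taking from each cell as many tasks as $A$ has there, choosing the first ones in the $L$-list. Then $A_0$ is $O(m^4)$-simple.

A down-set $D$ of either order is a Boolean combination of $s_0$ prefixes. Each prefix splits at most one piece, and that piece holds at most $g$ tasks of $A$ and equally many of $A_0$. A cell that lies in no split piece is contained in $D$ or disjoint from it. Therefore

$$\bigl|\,|A_0\cap D|-|A\cap D|\,\bigr|\le z. \tag{4}$$

*The images of $A$.* Let $A_1=A_0\cup(X\setminus A_0)[z]$, with the bracket taken in $\preceq_1$. By Lemma 1, $A_1$ is $O(m^4)$-simple and $|A_1\setminus A_0|\le(K+1)z$.

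Let $D$ be a $\preceq_1$-down-set. By Lemma 1(c), either $D\cap X\subseteq A_1$, or $D$ contains at least $z$ tasks of $A_1\setminus A_0$. In both cases $|A_1\cap D|\ge|A\cap D|$, using (4) in the second. Applying this to the down-closures of the subsets of $A$ verifies Hall's condition. So there is an injection $f:A\to A_1$ with $f(j)\preceq_1j$.

*The images of $Y$.* Let $D$ be a $\preceq_2$-down-set that meets $Y$. The hypothesis and (3) give $|B\cap D|\ge(K+2)z$. By (4),

$$|(X\setminus A_1)\cap D|\ \ge\ |Y\cap D|+|B\cap D|-z-(K+1)z\ \ge\ |Y\cap D|.$$

By Hall's theorem there is an injection $f:Y\to X\setminus A_1$ with $f(j)\preceq_2j$. Choose one that minimizes the total rank of its image in a linear extension of $\preceq_2$. Then no unused task of $X\setminus A_1$ precedes a used one. So $f(Y)$ is the intersection of $X\setminus A_1$ with a down-set, and it is $O(m^4)$-simple.

The two images are disjoint. Extend $f$ to $B$ in any way that makes it a permutation. □

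### 4.3 Creating the Reserves

The interval $I$ is not yet known, so we prepare a reserve for every dyadic box that might be needed. For a nonempty box $X$, let $\lambda_X=\max_{i\in X}\lambda_i$ and $\mu_X=\min_{i\in X}\mu_i$.

**Lemma 4.** *There are integers with $\lambda_i\le l_i\le\min\{q_i,\phi_i\}$ and $\max\{q_i,\psi_i\}\le u_i\le\mu_i$ that have the following properties.*

*(a) For all $t$,*
$$\sum_{i:\,l_i\le t}p_i\le\frac{1+\delta}{1-\delta}P(t),\qquad \sum_{i:\,u_i\ge t}c_i\le\frac{1+\delta}{1-\delta}C(t).$$

*(b) Let $X$ be a nonempty dyadic box whose tasks have equal values. Each $i\in X$ with $l_i>\lambda_X$ has at least $\lfloor\eta\,|\{j\in X:l_j<\lambda_X\}|\rfloor$ $\preceq_U$-predecessors in $\{j\in X:l_j=\lambda_X\}$.*

*(c) Let $X$ be a nonempty dyadic box whose tasks have equal costs. Each $i\in X$ with $u_i<\mu_X$ has at least $\lfloor\eta\,|\{j\in X:u_j>\mu_X\}|\rfloor$ $\preceq_L$-predecessors in $\{j\in X:u_j=\mu_X\}$.*

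*Proof.* We construct the $l_i$. The $u_i$ are obtained independently by the mirror image.

Start with $l_i=\min\{q_i,\phi_i\}$. Process the boxes of (b) in nondecreasing order of $\lambda_X$. At box $X$, let

$$k=\lfloor\eta\,|\{j\in X:l_j<\lambda_X\}|\rfloor,\qquad Q=\{j\in X:l_j\ge\lambda_X\},$$

and set $l_j=\lambda_X$ for all $j\in Q[k]$, with the bracket taken in $\preceq_U$.

This step and all later ones only decrease numbers, and never to less than $\lambda_X$. Hence the set $\{j\in X:l_j<\lambda_X\}$ is already final, and the tasks of $Q[k]$ keep $l_j=\lambda_X$. Property (b) now follows from Lemma 1(c).

For (a), let $\hat P(t)=\sum_{l_i\le t}p_i$, computed from the final numbers. The tasks that had $l_i\le t$ at the start contribute at most $P(t)+\delta P(t)$, since each has $q_i\le t$ or is $p$-light at $t$. Every other contributing task was selected by a box $X$ with $\lambda_X\le t$. Such a box selects at most $(K+1)k$ tasks, all of equal value. Their total value is therefore at most

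$$(K+1)\eta\sum_{j\in X:\ l_j\le t}p_j .$$

Each task lies in at most $\Delta$ boxes, and $(K+1)\eta\Delta=\delta$. Thus $\hat P(t)\le(1+\delta)P(t)+\delta\hat P(t)$. □

### 4.4 Finding the Interval

**Lemma 5.** *There are a schedule $\sigma$ with $l_i\le\sigma_i\le u_i$, an interval $I$ with $n/3\le|I|\le3n/4$, and integers $d_i$ such that*

$$\sigma_i\in I\iff l_i\in I\ \text{ and }\ u_i<d_i. \tag{5}$$

*Moreover, for some $d$, we have $d_i=d+1$ on a prefix of the $L$-list and $d_i=d$ elsewhere.*

*Proof.* Insert the tasks in nondecreasing order of $u_i$, with ties broken by the $L$-list. Put each task in the first free position that is at least $l_i$. A *run* is a maximal interval of occupied positions. No task skips a free position, so a run always holds exactly the inserted tasks whose $l_i$ lies in that run.

Suppose that task $j$ is the first to find all of $[l_j,u_j]$ occupied. These positions lie in one run. The run ends at $u_j$, because earlier tasks have $u_i\le u_j$. Both $j$ and all tasks of the run have $[l_i,u_i]$ inside the run, which contradicts $l_i\le q_i\le u_i$. So the procedure produces a schedule $\sigma$.

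Consider the first moment at which some run $I$ has length at least $n/3$. One insertion joins at most two runs, so $|I|\le2\lceil n/3\rceil-1\le3n/4$. Let $j$ be the task just inserted, let $d=u_j$, and take the prefix of the $L$-list that ends at $j$. The tasks inserted so far are exactly those with $u_i<d_i$, and (5) follows. □

*Proof of Theorem 2.* Write $I=\{a+1,\dots,b\}$, and call a task *inside* if its position is in $I$. We start from $\sigma$, where $\lambda_i\le\sigma_i\le\mu_i$.

A task with $\mu_i\le a$ or $\lambda_i>b$ is not inside. A task with $a<\lambda_i$ and $\mu_i\le b$ is inside. Three cases remain.

**Case 1: $\lambda_i\le a<\mu_i\le b$.** Here $\sigma_i\le b$. By (5),

$$\sigma_i\le a\iff l_i\le a .$$

If $\phi_i\le a$, the task is therefore not inside. Divide the other tasks into classes of tasks alike for $(a,a)$. We call these *value groups at $a$*. The tasks of each have equal values.

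**Case 2: $a<\lambda_i\le b<\mu_i$.** Here $\sigma_i>a$. By (5), the task is inside exactly when $l_i\le b$ and $u_i<d_i$. There are four possibilities.

- If $\psi_i\ge d_i$, the task is not inside.
- If $\mu_i<d_i$ and $\phi_i\le b$, the task is inside.
- If $\mu_i<d_i$ and $\phi_i>b$, then $\sigma_i\le b\iff l_i\le b$. Divide these tasks into classes of tasks alike for $(b,b)$, the *value groups at $b$*. The tasks of each have equal values.
- Otherwise $\psi_i<d_i\le\mu_i$. By the mirror image of (2), these tasks have at most $2K$ distinct costs. Divide them into *cost groups*, whose tasks have equal costs, have equal $d_i$, and are alike for $(b,b)$.

All the distinctions so far are made by $O(K)$ prefixes. The groups can thus be partitioned into $O(K^4\Delta)$ nonempty dyadic boxes in total. In each such box $X$ we apply Lemma 3 and give $f(j)$ the position of $j$, as follows.

*A box of a value group at $t\in\{a,b\}$.* We have $\lambda_X\le t$. Let

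$$A=\{j\in X:l_j<\lambda_X\},\qquad B=\{j\in X:\lambda_X\le l_j\le t\},\qquad Y=\{j\in X:l_j>t\}.$$

The tasks of $A\cup B$ have positions at most $t$, and those of $Y$ have positions beyond $t$. Lemma 4(b) supplies the hypothesis of Lemma 3, with $\preceq_1$ equal to $\preceq_L$ and $\preceq_2$ equal to $\preceq_U$.

We check the replacements with Lemma 2 for the pair $(t,t)$. For $j\in A$ we use the first alternative of (ii), and for $j\in Y$ the first alternative of (iii). For $j\in B$ we use the second alternative of (ii), since $\lambda_{f(j)}\le\lambda_X\le l_j\le\sigma_j$. Afterwards, the inside tasks of $X$ are $f(Y)$ if $t=a$, and $X\setminus f(Y)$ if $t=b$.

*A box of a cost group.* Let $d'$ be the common value of $d_i$, so that $d'\le\mu_X$. Let $Y$ be the set of inside tasks of $X$, and let

$$A=\{j\in X:u_j>\mu_X\},\qquad B=X\setminus(A\cup Y).$$

By (5), the tasks of $Y$ have $u_j<d'\le\mu_X$. Hence $A$ and $Y$ are disjoint, and every task of $X$ with $u_j=\mu_X$ lies in $B$. Lemma 4(c) then supplies the hypothesis of Lemma 3, with $\preceq_1$ equal to $\preceq_U$ and $\preceq_2$ equal to $\preceq_L$.

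The tasks of $Y$ have positions at most $b$, and those of $A\cup B$ have positions beyond $b$. We use Lemma 2 for the pair $(b,b)$. For $j\in Y$ the first alternative of (ii) applies, and for $j\in A$ the first alternative of (iii). For $j\in B$ the second alternative of (iii) applies, since $\sigma_j\le u_j\le\mu_X\le\mu_{f(j)}$. Afterwards, the inside tasks of $X$ are $f(Y)$.

In both kinds of box, the inside tasks now form an $O(m^4)$-simple set.

**Case 3: $\lambda_i\le a$ and $\mu_i>b$.** These tasks have not been moved. Consider a class $Z$ of tasks alike for $(a,b)$. Swap an inside task $i\in Z$ with a task $j\in Z$ whenever $j$ lies before $I$ and $i\preceq_Lj$, or $j$ lies after $I$ and $i\preceq_Uj$. Lemma 2 allows both replacements in each swap.

A swap of the first kind lowers the total $<_L$-rank of the tasks before $I$ and leaves those after $I$ unchanged. The mirror image holds for the second kind. So the process ends.

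At the end, let $D_L$ be the $\preceq_L$-down-closure of the tasks of $Z$ before $I$. Let $D_U$ be the $\preceq_U$-down-closure of those after $I$. The inside tasks of $Z$ are exactly $Z\setminus(D_L\cup D_U)$. This set is $O(K)$-simple by Lemma 1(b).

**The resulting schedule.** Call it $q'$. Combining the three cases, its inside tasks form an $O(K^4\Delta m^4)$-simple set. Each of $K$, $\Delta$ and $m$ is at most a fixed power of $\delta^{-1}\log n$, which gives the constant $\kappa$.

At every position, the occupant in $q'$ may replace the occupant in $\sigma$. In particular, $q'$ respects the windows. Among the first $t$ positions, each new occupant has the same value as the old one or has value at most $\delta P(t)/n$. By Lemma 4(a),

$$P_{q'}(t)\le P_\sigma(t)+\delta P(t)\le\Bigl(\frac{1+\delta}{1-\delta}+\delta\Bigr)P(t).$$

The mirror image bounds $C_{q'}$. Undoing the rounding gives the factor $(1+\delta)\bigl(\frac{1+\delta}{1-\delta}+\delta\bigr)$, which is at most $1+6\delta$ for $\delta\le1/4$. □

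## 5 Comparing Alternative Versions of the SDCCP

The numbers in an instance may range over linearly many orders of magnitude. Corollary 1 handles this, but in two nearby problems it creates hardness. Both reductions below use exponentially large integers written in binary. A *null task* has value and cost zero.

### 5.1 Domains with a Hole

In a constraint programming model, propagation may remove positions from the middle of a window.

**Theorem 3.** *Fix a positive integer $r$. If the domain of each $q_i$ may be a union of two intervals, it is NP-hard to approximate the minimum of $F$ within a factor $2^{n^r}$.*

*Proof.* Take a 3-CNF formula with $h$ clauses, and number its $N=3h$ occurrences of literals. There are $n=3N+2h$ positions. First come $e_1,\dots,e_N$, then $a_1,b_1,\dots,a_N,b_N$, and then two consecutive positions for each clause. Let $M=2N^2\,2^{n^r}$.

For a positive occurrence $k$, put $(\tau_k,\tau'_k)=(e_k,b_k)$. For a negative one, put $(\tau_k,\tau'_k)=(b_k,e_k)$. Let $k^+$ be the next occurrence of the same variable, in cyclic order. Create three tasks for each $k$:

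- $x_k$, with value $M^k$ and cost 0, allowed at $a_k$ and at the two positions of its clause;
- $y_k$, with value 0 and cost $M^{N-k}$, allowed at $e_k$ and $b_k$;
- a null task allowed at $\tau'_k$ and $\tau_{k^+}$.

Add $2h$ null tasks that are allowed everywhere.

The tasks of the second and third kinds that belong to one variable form a cycle with their positions. So either all of its $y_k$ are at $\tau_k$, which we read as *true*, or all are at $\tau'_k$. Thus $y_k$ is at $b_k$ exactly when literal $k$ is false. In each clause at least one $x_k$ must be at $a_k$, and any choice of exactly one is feasible.

The objective is the sum of $M^{N+k-k'}$ over all $k\le k'$ with $x_k$ at $a_k$ and $y_{k'}$ at $b_{k'}$. If the formula is satisfiable, choosing a true literal in each clause avoids all terms with $k=k'$ and gives $F\le N^2M^{N-1}$. Otherwise every schedule has such a term, and $F\ge M^N$. The ratio exceeds $2^{n^r}$. □

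### 5.2 The Maximization Form

**Theorem 4.** *With windows and nonnegative data, it is NP-hard to find a schedule for which $F$ is at least $119/120$ of the maximum.*

*Proof.* We reduce from maximum cut in a loopless multigraph with edge set $\mathcal E$. Arrange segments of positions in this order:

1. a segment $e^+$ of length 2 for each edge $e$;
2. consecutive segments $v^+,v^-$ of length $\deg(v)+1$ for each vertex $v$;
3. a segment $e^-$ of length 2 for each edge $e$.

Number the segments $1,\dots,N$. Let $n$ be their total length, and let $M=2n^2$. For $g\le h$, the task $[g,h]$ has value $M^g$ and cost $M^{N-h}$, and its window is the union of segments $g$ through $h$.

Create $[v^+,v^-]$ for each vertex, and $[e^+,e^+]$ and $[e^-,e^-]$ for each edge. For each end $v$ of an edge $e$, create a *positive token* $[e^+,v^+]$ and a *negative token* $[v^-,e^-]$. Add null tasks allowed everywhere until there are $n$ tasks.

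If $[g,h]$ precedes $[g',h']$, then $g\le h'$ and the pair contributes $M^{N+g-h'}$. Call the pair a *hit* if $g=h'$, in which case both tasks lie in segment $g$. Then $F/M^N$ exceeds the number of hits by at most $1/2$.

Each hit consists of a token together with a vertex task or an edge task. Each token is in at most one hit, and each edge segment holds at most one hit. The segments chosen by the vertex tasks define a partition into positive and negative vertices.

The two positive tokens of an edge give at most two hits, and at most one if neither end is positive. The same holds for negative tokens. These bounds can all be attained for any partition. For each edge and sign, put one token in the edge segment and the other in its vertex segment, choosing for the latter an end of that sign if there is one. Order each segment so that the hits occur.

Thus the best number of hits for a partition is $3|\mathcal E|$ plus the size of its cut. Let $\chi\ge|\mathcal E|/2$ be the size of a maximum cut. Since $3|\mathcal E|+\chi\le7\chi$, a schedule within $119/120$ of the maximum gives a cut of size at least $(1-7/120)\chi-1/2$. Now $7/120<1/17$, and instances with bounded $\chi$ can be solved directly. Håstad [6] proved that approximating maximum cut within any constant factor better than $16/17$ is NP-hard, and the theorem follows. □

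By reversing the positions, Theorem 4 also shows that the problem of Corollary 1 is NP-hard to solve exactly.

## 6 Conclusions

The minimization form of the SDCCP with nonnegative data has a quasi-polynomial time approximation scheme for arbitrary windows and arbitrary numbers. The reason is structural. A recursively defined family of schedules, determined by the windows and the rankings of the values and costs, nearly dominates every schedule in all its cumulative sums. Any decomposable objective can be minimized exactly over this family in quasi-polynomially many comparisons. Unless all of NP can be solved in quasi-polynomial time, no such scheme exists for domains with holes or for the maximization form.

The exponents in our running time are large, and we make no claim of practical efficiency. Whether a polynomial time scheme exists remains open. For the testing application, it would be useful to remove the dependence on $\Theta$ and to allow several laboratories. For hybrid solvers, a natural question is whether a linear relaxation that does not depend on the costs can achieve a gap of $1+\varepsilon$ with quasi-polynomial size.

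## References

1. N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. In *Proceedings of STOC*, pages 721–729, 2006.
2. P. Baptiste. Polynomial time algorithms for minimizing the weighted number of late jobs on a single machine with equal processing times. *Journal of Scheduling*, 2:245–252, 1999.
3. G. Călinescu, F. Jaehn, M. Li, and K. Wang. An FPTAS of minimizing total weighted completion time on single machine with position constraint. In *Proceedings of ISAAC*, pages 19:1–19:13, 2017. arXiv:1710.10904.
4. R. Chen, J. Yuan, and L. Lu. Single-machine scheduling with positional due indices and positional deadlines. *Discrete Optimization*, 34, 2019.
5. M. Drozdowski, F. Jaehn, and R. Paszkowski. Scheduling position-dependent maintenance operations. *Operations Research*, 65(6), 2017.
6. J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.
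7. W. Höhn, J. Mestre, and A. Wiese. How unsplittable-flow-covering helps scheduling with job-dependent cost functions. *Algorithmica*, 80(4), 2018.
8. F. Jaehn. Scheduling with jobs at fixed positions. *European Journal of Operational Research*, 2024.
9. V. Jain and I. Grossmann. Resource-constrained scheduling of tests in new product development. *Industrial and Engineering Chemistry Research*, 38(8):3013–3026, 1999.
10. C. L. Monma and J. B. Sidney. Sequencing with series-parallel precedence constraints. *Mathematics of Operations Research*, 4(3):215–224, 1979.
11. C. Schmidt and I. Grossmann. Optimization models for the scheduling of testing tasks in new product development. *Industrial and Engineering Chemistry Research*, 35(10):3498–3510, 1996.
12. W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3:59–66, 1956.
13. T. H. Yunes. On the sum constraint: Relaxation and applications. In *Principles and Practice of Constraint Programming (CP 2002)*, volume 2470 of *Lecture Notes in Computer Science*, pages 80–92. Springer, 2002.
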